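\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\def\cO{\mathcal{O}} \def\cH{\mathcal{H}} \def\cD{\mathcal{D}}
\def\cB{\mathcal{B}} \def\cP{\mathcal{P}} \def\cS{\mathcal{S}} \def\cG{\mathcal{G}}
\def\C{\mathbb{C}} \def\E{\mathbf{E}} \def\bR{\mathbf{R}}
\def\eps{\varepsilon}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Spectrum of the overlap matrix of IGinUE]{Spectrum of the overlap matrix of the induced Ginibre unitary ensemble at weak non-unitarity}
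\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The eigenvector overlaps of a non-Hermitian matrix form a positive definite Hermitian matrix $\cO$. For the induced Ginibre unitary ensemble of size $N$ and charge $\alpha\sim N^2/\rho^2$, with $\rho>0$ fixed, Noda found that the mean overlaps stay of order one. We ask what the spectrum of $\cO$ looks like in this weakly non-unitary regime.

We prove that the empirical spectral distribution of $\cO$ converges to a deterministic law on $[1,\infty)$. This law has mean $1+\rho^2/6$, its $p$-th moment is finite exactly when $p<2$, and it gives mass $\sim 4t/\rho^2$ to $[1,1+t]$ as $t\downarrow0$. The lower edge is governed by the half-Laplacian on the circle: with probability tending to one, the $k$-th smallest eigenvalue is $1+(1+o(1))\rho^2\lfloor k/2\rfloor/(2N)$, simultaneously for all $k$ up to any given $o(N)$. We also show that the largest eigenvalue is $N^{1/2+o(1)}$ in probability, and we obtain a logarithmic law for the spectral projections onto arcs.
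\end{abstract}

\maketitle

\section{Introduction}

The eigenvectors of a non-normal matrix are not orthogonal, and the standard measure of this defect is the matrix of overlaps $\cO=(\cO_{i,j})$ of Chalker and Mehlig \cite{CM,MC}. For the Ginibre unitary ensemble its entries are well understood. Bourgade and Dubach \cite{BD} and Fyodorov \cite{Fy} found the law of a diagonal entry, which is of order $N$ in the bulk. Akemann, Tribe, Tsareas and Zaboronski \cite{ATTZ} found a determinantal structure for the conditional means. Correlations and decay estimates are studied in \cite{BD,CR,CEX}, and the relation with mixed matrix moments in \cite{WS}.

Noda \cite{Noda} extended the determinantal structure to the induced Ginibre unitary ensemble (IGinUE) of \cite{FBKSZ}. This ensemble has a weakly non-unitary regime, in which the eigenvalues fill an annulus of microscopic width \cite{BS,AB}. There Noda found that the mean overlaps converge with no normalization in $N$. For overlaps in other weakly non-normal models, see \cite{FT,Dub}.

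Noda's result suggests looking at $\cO$ as a whole. It is a Hermitian random matrix, and in this regime its entries are of order one, so it may have a density of states, as a random Schr\"odinger operator does. \emph{What is the spectrum of the overlap matrix at weak non-unitarity?} The question has a direct meaning. When a matrix is perturbed by standard complex Gaussian noise, $\cO$ is the covariance matrix of the eigenvalue velocities \cite[Proposition 1]{DFT}. Its eigenvalues are therefore the variances of the independent modes in which the spectrum responds. We know of no earlier result on them in this regime, apart from the general inequality $\cO\ge1$, which goes back to Fiedler \cite{Fi}.

We show that, for every fixed value of the non-unitarity parameter $\rho>0$, the density of states exists. We find its mean, its behaviour at the lower edge and the exact range of its finite moments. On every scale above the microscopic one, the low eigenvalues of $\cO$ are asymptotically those of
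\[
1+\frac{\rho^2}{2N}\sqrt{-\partial_\theta^2}
\]
on the unit circle, and the low spectral subspaces are close to spaces of Laurent polynomials.

Some of the ideas have clear predecessors. To first order in $\rho^2$, the matrix $\cO-1$ is a graph Laplacian with inverse-square weights. For equally spaced points and no disorder this Laplacian was diagonalized by Calogero and Perelomov \cite{CP}, and long-range random conductance models are known to homogenize to fractional Laplacians \cite{CKW}. At fixed $\rho$, however, $\cO-1$ is not a graph Laplacian. Its entries are complex, dependent and heavy-tailed, and there is no small parameter. Our main step, Proposition \ref{prop:key}, uses the equation $[A,f(A)]=0$ to bound it from below by such a Laplacian, with asymptotically no loss. For the density of states we use the bracketing method for random Schr\"odinger operators \cite{KM}. The diagonal blocks of the Schur form play the role of Neumann boxes.

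\subsubsection*{Organization of the paper}
Section \ref{s2} introduces the ensemble and its overlaps. Section \ref{s3} states the results. Section \ref{s4} treats the lower edge at finite $N$, and Section \ref{s5} proves the limit theorems.

\section{Preliminaries}\label{s2}

\subsection{Induced Ginibre unitary ensemble}
Let $A$ be a complex $N\times N$ matrix with density proportional to $|\det A|^{2\alpha}e^{-\Tr AA^*}$. Throughout the paper $\alpha=\alpha_N$ is real and
\begin{equation}\label{regime}
N^2/\alpha\to\rho^2,\qquad 0<\rho<\infty .
\end{equation}
The choice in \cite{Noda} is $\alpha=N^2/\rho^2-N/2$. We put
\[
R=\sqrt\alpha,\qquad \sigma=\frac{N}{2\alpha}\sim\frac{\rho^2}{2N},
\]
and take $N$ large, so that in particular $\rho/2\le N/R\le2\rho$. Positive constants $c,C$ depend only on $\rho$, and in Section \ref{s5} also on the exponents of moments.

The eigenvalues $z_j=|z_j|e^{i\theta_j}$ of $A$ form a rotation invariant determinantal process \cite{FBKSZ}. Its kernel is that of the orthogonal projection of $L^2(\C)$ onto
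\begin{equation}\label{space}
\{P(z)|z|^\alpha e^{-|z|^2/2}:\ P\text{ a polynomial of degree}<N\}.
\end{equation}
Let $\bR_n$ be the correlation functions with respect to Lebesgue measure. We use three standard facts \cite{HKPV,ST}.
\begin{itemize}
\item[(D1)] $\bR_{n+n'}\le\bR_n\otimes\bR_{n'}$, by the Hadamard--Fischer inequality.
\item[(D2)] The number of points in a set is distributed as a sum of independent Bernoulli variables.
\item[(D3)] Conditionally on a point at $z$, or on points at $z$ and $w$, the other points are determinantal. Their kernel projects onto the functions in \eqref{space} that vanish at the given points. So (D1) holds for them, and their intensities satisfy $\bR^{z,w}\le\bR^z\le\bR_1$.
\end{itemize}
The image of the measure $\bR_1$ under $z\mapsto|z|^2$ is the sum of the laws of Gamma variables $\gamma_{\alpha+k}$, $1\le k\le N$. Chernoff's bound $\Prob(|\sqrt{\gamma_s}-\sqrt s|>t)\le2e^{-t^2}$ and the formula $\E\gamma_s^a=\Gamma(s+a)/\Gamma(s)$ give, for $t\ge0$ and integers $|a|\le N$,
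\begin{equation}\label{radial}
\frac1N\int_{||z|-R|>t}\bR_1\le Ce^{-t^2/2},\qquad
\frac1N\int\Bigl|\frac zR\Bigr|^{2a}\bR_1\le e^{C|a|/N}.
\end{equation}

\subsection{Microscopic properties of the spectrum}

\begin{lem}\label{lem:palm}
For all $z$, we have $\bR^z(w)\le C|z-w|^2$ if $|z-w|\le1$, and $\int_{|w-z|\le t}\bR_1\le Ct$ if $t\ge1$.
\end{lem}

\begin{proof}
The value $\bR^z(w)$ is the supremum of $|u(w)|^2$ over unit vectors $u$ in \eqref{space} with $P(z)=0$. The function $w\mapsto|u(w)|^2|w-z|^{-2}e^{|w-z|^2}$ is logarithmically subharmonic. On $|w-z|\le1$ it is therefore at most a constant times its integral over $2\le|w-z|\le3$, and this integral is bounded.

The second bound is trivial for $t\ge R/4$. Let $t<R/4$. If $|z|\ge R/2$, the disc lies in a sector of angle $Ct/R$. If $|z|<R/2$, it lies in $\{|w|<3R/4\}$ and \eqref{radial} applies.
\end{proof}

Write $z=Re^{\zeta/R}$ with $\zeta=x+iy$. In this coordinate a correlation kernel is
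\[
K_N(\zeta,\zeta')=\frac1{2\pi R}\sum_{k=1}^N\sqrt{p_k(x)p_k(x')}\,e^{ik(y-y')/R},
\]
where $p_k$ is the density of $\frac R2\log(\gamma_{\alpha+k}/\alpha)$. Put
\begin{equation}\label{Krho}
K_\rho(\zeta,\zeta')=\frac{e^{-x^2-x'^2}}{\pi\sqrt{2\pi}}\int_0^\rho e^{s(\zeta+\overline{\zeta'})-s^2/2}\,ds .
\end{equation}
Up to a translation and a cocycle, this is the kernel of the weakly non-unitary limit in \cite{BS,AB,Noda}. Its process has on average $\rho/2\pi$ points per unit height.

\begin{lem}\label{lem:kernel}
Locally uniformly, $K_N\to K_\rho$, and $K_N(\zeta,\zeta'+iR\vartheta_N)\to0$ if $\vartheta_N\to\vartheta\in(0,2\pi)$. For $|\zeta|,|\zeta'|\le3$, the two-point functions of $K_\rho$ and of $K_N$, $N$ large, are at least $c|\zeta-\zeta'|^2$.
\end{lem}

\begin{proof}
By Stirling's formula, $p_k(x)-\sqrt{2/\pi}\,e^{-2(x-k/2R)^2}\to0$, uniformly in $0\le k\le N$ and locally uniformly in $x$. The first limit is then a limit of Riemann sums, and the second follows by summation by parts.

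The function $K_N/\sqrt{p_0(x)p_0(x')}$ is entire in $\zeta$ and $\overline{\zeta'}$. By Cauchy's estimates, the two-point function divided by $|\zeta-\zeta'|^2$ converges locally uniformly. Up to a positive continuous factor, the limit is the Gram determinant of $e^{s\zeta}$ and $(e^{s\zeta}-e^{s\zeta'})/(\zeta-\zeta')$ in $L^2([0,\rho],e^{-s^2/2}ds)$. This is continuous and positive, also at $\zeta=\zeta'$.
\end{proof}

\subsection{Overlaps of IGinUE}
Let $\mathsf l_j,\mathsf r_j$ be left and right eigenvectors with $\mathsf l_i^t\mathsf r_j=\delta_{i,j}$, and let $P_j=\mathsf r_j\mathsf l_j^t$ be the spectral projections. The overlap matrix is
\[
\cO_{i,j}=\langle\mathsf l_i,\mathsf l_j\rangle\langle\mathsf r_i,\mathsf r_j\rangle=\Tr(P_i^*P_j).
\]
It is unchanged by unitary conjugations and invertible affine maps of $A$.

Label the eigenvalues by any rule that depends only on the spectrum. In a Schur basis,
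\[
A=D+T,\qquad D=\diag(z_1,\dots,z_N),
\]
where $T$ is strictly upper triangular and, conditionally on $D$, has independent standard complex Gaussian entries. For a uniformly random labelling this is the usual Schur decomposition \cite{FBKSZ,HKPV}. Conditioning the labelling to follow a given rule affects only $D$.

For $f\in\C^N$ put $f(A)=\sum_jf_jP_j$. In the Schur basis $f(A)=\diag(f)+Y$, with $Y$ strictly upper triangular. Since $\langle f,\cO f\rangle=\|f(A)\|_\HS^2$,
\begin{equation}\label{H}
\cH(f):=\langle f,(\cO-1)f\rangle=\|Y\|_\HS^2 .
\end{equation}
Thus $\cO\ge1$. Every row of $\cO$ sums to $1$, because $\sum_jP_j=1$. We identify a function on $\C$ with the vector of its values at the $z_j$.

We recall three formulas. First, by \cite[Theorem 4.11]{Hi},
\[
f(A)_{i,j}=\sum_{i=i_1<\dots<i_n=j}f[z_{i_1},\dots,z_{i_n}]\,T_{i_1,i_2}\cdots T_{i_{n-1},i_n},
\]
where $f[\,\cdot\,]$ is the divided difference. The monomials in $T$ are orthonormal, so for a fixed function $f$,
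\begin{equation}\label{path}
\E[\cH(f)\mid D]=\sum_{n=2}^N\ \sum_{i_1<\dots<i_n}|f[z_{i_1},\dots,z_{i_n}]|^2 .
\end{equation}
Second, conditionally on $D$, and with independent standard complex Gaussians $X_j$,
\begin{equation}\label{O11}
\cO_{i,i}\overset{d}{=}\prod_{j\ne i}\Bigl(1+\frac{|X_j|^2}{|z_i-z_j|^2}\Bigr).
\end{equation}
This holds for $D+T$ with any diagonal $D$ of simple spectrum. For $i=1$ it is \cite[Theorem 2.2]{BD}. For general $i$ the same recursion applies to the coordinates $j>i$ of $\mathsf l_i$ and to the coordinates $j<i$ of $\mathsf r_i$, which use disjoint entries of $T$. Third, the formula of Chalker and Mehlig for the off-diagonal mean (\cite{MC}, \cite[Section 2]{Noda}) gives, for $i\neq j$,
\begin{equation}\label{O12}
\bigl|\E[\cO_{i,j}\mid D]\bigr|=\frac1{|z_i-z_j|^2}\prod_{l\ne i,j}\Bigl|1+\frac1{(z_i-z_l)\overline{(z_j-z_l)}}\Bigr| .
\end{equation}

\section{Main results}\label{s3}

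Let $1=\omega_1\le\omega_2\le\dots\le\omega_N$ be the eigenvalues of $\cO$, with orthonormal eigenvectors $v_k$. Let $\Pi_m$ be the orthogonal projection onto the span of $v_1,\dots,v_{2m+1}$. Let $\Pi_m^0$ be the orthogonal projection onto the span of the vectors $(z_j^q)_{j=1}^N$, $|q|\le m$. We begin with a finite $N$ statement.

\begin{thm}\label{thm:edge}
Assume \eqref{regime}. There are $c,C>0$, depending only on $\rho$, with the following property. Let $N$ be large and $1\le m_0\le cN$. With probability at least $1-C(m_0/N)^{1/15}$, for all $1\le m\le m_0$,
\begin{align}
\Bigl|\frac{\omega_k-1}{\sigma m}-1\Bigr|&\le C\Bigl(\frac mN\Bigr)^{1/15}\qquad(k=2m,\,2m+1),\label{values}\\
\frac1m\|\Pi_m-\Pi^0_m\|_\HS^2&\le C\Bigl(\frac mN\Bigr)^{1/30}.\label{vectors}
\end{align}
\end{thm}

To describe the whole spectrum, put $\nu_N=\frac1N\sum_k\delta_{\omega_k}$. For $\ell\ge2$, take the points of the process \eqref{Krho} in the strip $0\le\im\zeta<\ell$, ordered by imaginary part. Form the upper triangular matrix with these points on the diagonal and independent standard complex Gaussians above it. Let $\cO^{(\ell)}$ be its overlap matrix, and define a probability measure $\nu_\rho^\ell$ by
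\[
\int\varphi\,d\nu_\rho^\ell=\frac{2\pi}{\rho\ell}\,\E\Tr\varphi(\cO^{(\ell)}).
\]
We write $W_1$ for the Wasserstein distance.

\begin{thm}\label{thm:main}
Assume \eqref{regime}.
\begin{itemize}
\item[\textup{(i)}] \textbf{\textup{Density of states:}} There is a probability measure $\nu_\rho$ on $[1,\infty)$, depending only on $\rho$, such that $\E W_1(\nu_N,\nu_\rho)\to0$. It satisfies $W_1(\nu_\rho^\ell,\nu_\rho)\le C\ell^{-1}\log\ell$ and
\[
\int\omega\,d\nu_\rho(\omega)=1+\frac{\rho^2}6 .
\]
\item[\textup{(ii)}] \textbf{\textup{Lower edge:}} As $t\downarrow0$,
\[
\nu_\rho([1,1+t])=\frac{4t}{\rho^2}\bigl(1+O(t^{1/15})\bigr).
\]
\item[\textup{(iii)}] \textbf{\textup{Upper tail:}} $\int\omega^p\,d\nu_\rho<\infty$ if and only if $p<2$. Moreover, $\log\omega_N/\log N\to1/2$ in probability.
\item[\textup{(iv)}] \textbf{\textup{Spectral projections:}} Let $I=I_N$ be deterministic arcs with $|I|\le\pi$ and $N|I|\to\infty$, and let $P_I=\sum_{\theta_j\in I}P_j$. Then
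\[
\frac{\|P_I\|_\HS^2-\rank P_I}{\log(N|I|)}\longrightarrow\frac{\rho^2}{2\pi^2}\qquad\text{in }L^1 .
\]
\end{itemize}
\end{thm}

\begin{rem}[Range of the linear law]
The error in \eqref{values} tends to zero whenever $m=o(N)$. The law cannot extend to the whole spectrum. Otherwise $\nu_\rho$ would be uniform on $[1,1+\rho^2/4]$, which contradicts both (i) and (iii).
\end{rem}

\begin{rem}[The half-Laplacian]
The operator $\sqrt{-\partial_\theta^2}$ has eigenvalues $0,1,1,2,2,\dots$, and (ii) is its Weyl law. Its quadratic form diverges logarithmically on the indicator of an arc. Part (iv) shows that for $\cO$ this divergence is cut off at the spacing of the eigenvalues of $A$.
\end{rem}

For fixed indices, Theorem \ref{thm:edge} takes the following form.

\begin{cor}
Assume \eqref{regime}. For fixed $k$ and $m$, we have $N(\omega_k-1)\to\frac{\rho^2}2\lfloor k/2\rfloor$ and $\|\Pi_m-\Pi_m^0\|_\HS\to0$ in probability.
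\end{cor}

\section{Finite $N$ estimates: Proof of Theorem \ref{thm:edge}}\label{s4}

We first divide the circle into cells and discard the rare atypical ones. We then bound $\cH$ from below by a smoothed half-Laplacian. An upper bound for the mean of $\cH$ on monomials finally shows that this lower bound is sharp.

\subsection{Good cells}
Let $N^{-1/5}\le\eps\le\eps_0$, where $\eps_0$ is a small constant. Put $L=\eps^{-4}$, and choose an even integer $M$ such that
\[
h:=N/M\in[\eps^{-3},2\eps^{-3}].
\]
Divide $(-\pi,\pi]$ into $M$ equal \emph{cells} $I_1,\dots,I_M$. Number them outwards from $0$, alternating between the two sides, so that $|\theta|=\pi a/M+O(1/M)$ on $I_a$. Label the eigenvalues cell by cell in this order, and take the corresponding Schur form. The cell $I_a$ contains $n_a$ of the arguments $\theta_j$, and $\E n_a=h$.

We call the cell $I_a$ \emph{good} if the following hold, with a large absolute constant $C_0$.
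\begin{itemize}
\item[(G1)] $|n_a-h|\le\eps h$, and $||z_j|-R|\le h$ whenever $\theta_j\in I_a$.
\item[(G2)] For each integer $s\ge0$, the principal submatrix of $T$ on the cells $I_b$, $|b-a|\le2^s$, has squared operator norm at most $C_02^sh$.
\end{itemize}
We call a pair of cells $I_a,I_b$ with $a\le b$ \emph{good} if both cells are good and
\begin{itemize}
\item[(G3)] $\sum|T_{i,j}|^2|f_i-f_j|^2\ge(1-\eps)\sum|f_i-f_j|^2$ for all $f$, where both sums run over $i<j$ with $\theta_i\in I_a$ and $\theta_j\in I_b$.
\end{itemize}

\begin{lem}\label{lem:good}
Each pair of cells is good with probability at least $1-C\eps^{20}$.
\end{lem}

\begin{proof}
By (D2), Chernoff's bound and \eqref{radial}, (G1) fails with probability at most $2e^{-\eps^2h/3}+Che^{-h^2/2}$. The submatrix in (G2) has size at most $6\cdot2^sh$, except with probability $e^{-c2^sh}$. In that case the standard norm bound for matrices with independent sub-Gaussian entries \cite[Theorem 4.4.5]{Ve} gives the required inequality, except with probability $2e^{-2^sh}$. These probabilities sum over $s$ to at most $Ce^{-ch}$.

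For (G3) we use the matrix Chernoff bound \cite{Tr}. It states that for independent $d\times d$ matrices $0\le Z_e\le B$ with $\sum\E Z_e\ge\beta$, the least eigenvalue of $\sum Z_e$ is below $(1-\delta)\beta$ with probability at most $de^{-\delta^2\beta/2B}$.

Condition on $D$, and assume (G1) for both cells. The sum on the right of (G3) is the form of the Laplacian $\Lambda$ of a complete or complete bipartite graph, whose nonzero eigenvalues are at least $h/2$. For an edge $e=(i,j)$ let $u_e=\Lambda^{-1/2}(\delta_i-\delta_j)$, so that $|u_e|^2\le4/h$. On the orthogonal complement of the constants put
\[
Z_e=\min\{|T_{i,j}|^2,\log(2/\eps)\}\,u_eu_e^* .
\]
We may take $\beta=1-\eps/2$, $B=4h^{-1}\log(2/\eps)$ and $\delta=\eps/2$. So (G3) fails with probability at most $4h\exp(-c\eps^2h/\log(2/\eps))$. Since $\eps^2h\ge1/\eps$, all these bounds are $O(\eps^{20})$.
\end{proof}

\subsection{Comparison step}
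Give the circle the measure $d\mu=N\,d\theta/2\pi$, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. Define
\[
\kappa(\theta)=\frac1{R^2|1-e^{i\theta}|^2+L^2},\qquad
\cD(g)=\frac12\iint\kappa(\theta-\theta')|g(\theta)-g(\theta')|^2\,d\mu\,d\mu .
\]
If $r\in(0,1)$ solves $(1-r)^2=rL^2/R^2$, then $\kappa(\theta)=\alpha^{-1}r|1-re^{i\theta}|^{-2}$ is a multiple of the Poisson kernel. Hence $\cD$ is diagonal in the basis $e^{iq\theta}$. Its eigenvalues increase with $|q|$ and satisfy
\begin{equation}\label{lambda}
\lambda_q=\frac N\alpha\,\frac{r(1-r^{|q|})}{1-r^2}=\sigma|q|\Bigl(1+O\Bigl(\frac{|q|L}N\Bigr)\Bigr),
\qquad \lambda_q\le\int\kappa\,d\mu\le C\eps^4 .
\end{equation}
The function $\kappa^{-1/2}$ is $R$-Lipschitz and at least $L$, and $h/L\le2\eps$. Also $|e^{i\theta}-e^{i\theta'}|\ge\frac2\pi\bigl||\theta|-|\theta'|\bigr|$. Therefore
\begin{equation}\label{kappa}
\sup_{I_a\times I_b}\kappa(\theta-\theta')\le(1+C\eps)\inf_{I_a\times I_b}\kappa(\theta-\theta')\le\frac{C}{(L+h|a-b|)^2}.
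\end{equation}

Divide each good cell $I_a$ into $n_a$ equal arcs, one for each of its eigenvalues. These arcs have $\mu$-measure $1+O(\eps)$. We say that $g\in L^2(\mu)$ \emph{represents} $f\in\C^N$ if $g=f_j$ on the arc of $z_j$, for every $z_j$ in a good cell. Nothing is required on the other cells. Let $\cG$ be the symmetric set of all $(\theta,\theta')$ whose cells form a good pair, and let $\cD_\cG$ be the form $\cD$ with the integral restricted to $\cG$.

\begin{prop}\label{prop:key}
If $g$ represents $f$, then $\cD_\cG(g)\le(1+C\eps)\cH(f)$.
\end{prop}

\begin{proof}
The $(i,j)$ entry of $[D+T,\diag(f)+Y]=0$ reads
\begin{equation}\label{comm}
(f_i-f_j)T_{i,j}=(z_i-z_j)Y_{i,j}+(TY)_{i,j}-(YT)_{i,j}.
\end{equation}
Put $\kappa_{i,j}=\kappa(\theta_i-\theta_j)$, and let $\sum'$ denote the sum over $i<j$ with both eigenvalues in good cells. We estimate the three terms on the right in the seminorm $(\sum'\kappa_{i,j}|\cdot|^2)^{1/2}$.

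Let $d=R|e^{i\theta_i}-e^{i\theta_j}|$. By (G1),
\[
\kappa_{i,j}|z_i-z_j|^2\le\frac{(d+2h)^2}{d^2+L^2}\le1+\frac{4h^2}{L^2}.
\]
So the first term has seminorm at most $(1+C\eps)\|Y\|_\HS$.

For the second term, fix $j$ in a good cell $I_b$. Both $T$ and $Y$ are triangular, so $(TY)_{i,j}=\sum_{i<l<j}T_{i,l}Y_{l,j}$. For $i$ in the cells $I_a$ with $b-2^s\le a\le b$, this sum involves only the submatrix in (G2). The sum of $|(TY)_{i,j}|^2$ over these $i$ is thus at most $C_02^sh\sum_l|Y_{l,j}|^2$. Splitting dyadically in $b-a$ and using \eqref{kappa}, we get
\[
\sideset{}{'}\sum\kappa_{i,j}|(TY)_{i,j}|^2\le C\sum_{s\ge0}\frac{2^sh}{(L+2^sh)^2}\,\|Y\|_\HS^2\le\frac CL\|Y\|_\HS^2 .
\]
The third term obeys the same bound, with $i$ fixed instead of $j$. By \eqref{comm} and \eqref{H},
\[
\sideset{}{'}\sum\kappa_{i,j}|T_{i,j}|^2|f_i-f_j|^2\le(1+C\eps)\cH(f).
\]
Now keep only the good pairs of cells. On each of them $\kappa$ is constant up to a factor $1+O(\eps)$, by \eqref{kappa}. So (G3) removes the weights $|T_{i,j}|^2$ at the cost of such a factor. What remains is $(1+O(\eps))\cD_\cG(g)$.
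\end{proof}

To restore the discarded pairs, put $V(\theta)=2\int\one_{\cG^c}(\theta,\theta')\kappa(\theta-\theta')\,d\mu(\theta')$. Then $\cD(g)\le\cD_\cG(g)+\int V|g|^2d\mu$, and $V\le1$ by \eqref{lambda}. Lemma \ref{lem:good} and \eqref{kappa} give $\E\sup_{I_a}V\le C\eps^{20}$. Let $\cB$ be the union of the cells that are not good or on which $\sup V>\eps^6$. Then
\begin{equation}\label{B}
\Prob(I_a\subset\cB)\le C\eps^{14},
\end{equation}
and whenever $g$ represents $f$,
\begin{equation}\label{key}
\cD(g)\le(1+C\eps)\cH(f)+\eps^6\|g\|^2+\|g\one_\cB\|^2 .
\end{equation}

\subsection{The mean on monomials}
Let $e_q(z)=N^{-1/2}(z/R)^q$. The functions $e_q(Re^{i\theta})$ are orthonormal in $L^2(\mu)$.

\begin{lem}\label{lem:mean}
For $|q|\le N$, we have $\E\cH(e_q)\le\sigma|q|+C(q/N)^2$.
\end{lem}

\begin{proof}
We may assume $q\ne0$. Let $\mathsf h_d$ be the complete homogeneous symmetric polynomial of degree $d$. The divided difference of $z^q$ at $z_1,\dots,z_n$ is $\mathsf h_{q-n+1}(z_1,\dots,z_n)$ if $q>0$. If $q<0$, it is $(-1)^{n-1}(z_1\cdots z_n)^{-1}\mathsf h_{|q|-1}(z_1^{-1},\dots,z_n^{-1})$. Up to sign, it is in both cases a sum of at most $|q|^{n-1}$ distinct monomials $\prod z_j^{a_j}$ of degree $q-n+1$, with $|a_j|\le|q|$ and $\sum|a_j|\le|q|+n$. These monomials are orthogonal for $\bR_1^{\otimes n}$, since $\bR_1$ is radial. So \eqref{path}, (D1) and \eqref{radial} give
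\[
\E\cH(e_q)\le\sum_{n=2}^N\frac1{n!}\Bigl(\frac{N|q|}\alpha\Bigr)^{n-1}e^{C(|q|+n)/N}.
\]
The term $n=2$ is $\sigma|q|+O(q^2/N^2)$, and the other terms sum to $O(q^2/N^2)$.
\end{proof}

\subsection{Final step}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
Let $K\le2m_0$ be a power of two, and put
\[
\eps=(K/N)^{1/5},\qquad\eta=\eps^{1/3}.
\]
Note that $\sigma K$ is comparable to $\eps^5$. We first prove \eqref{values} for all $K\le m\le2K$ on an event of probability at least $1-C\eta$.

\smallskip\noindent\emph{Lower bound.}
Let $d$ be the number of $j$ with $\theta_j\in\cB$. Since $\E n_a^2\le2h^2$, the Cauchy--Schwarz inequality and \eqref{B} give $\E d\le CN\eps^7=CK\eps^2$. So $d\le\eps K$ with probability at least $1-C\eps$.

The span of $v_1,\dots,v_{2m}$ has a subspace of dimension at least $2m-d$ whose vectors vanish at these $d$ indices. For $f$ in this subspace, let $g$ be the representative that vanishes on $\cB$. It is linear in $f$, and $\|g\|^2=(1+O(\eps))\sum|f_j|^2$. By \eqref{key} and the min-max principle for $\cD$,
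\[
\lambda_{m-d}\le\lambda_{\lfloor(2m-d)/2\rfloor}\le(1+C\eps)(\omega_{2m}-1)+\eps^6 .
\]
With \eqref{lambda}, this gives $\omega_{2m}-1\ge(1-C\eps)\sigma m$.

\smallskip\noindent\emph{Upper bound.}
Let $\cP_j$ be the span of the $e_q$ with $|q|\le j$. We regard $u\in\cP_{3K}$ also as the function $u(Re^{i\theta})$ in $L^2(\mu)$. Put $\cD_0(\sum c_qe_q)=\sigma\sum|q||c_q|^2$. Let $g_u$ be the representative of $(u(z_j))_j$ that equals $u(Re^{i\theta})$ outside the good cells. It is linear in $u$.

By (G1), $g_u(\theta)=u(Re^{i(\theta+s(\theta))})$ with a complex shift $|s(\theta)|\le Ch/N$. Taylor's formula and $\|\partial_\theta^nu\|\le(3K)^n\|u\|$ give
\begin{equation}\label{taylor}
\|g_u-u\|\le(e^{CKh/N}-1)\|u\|\le C\eps^2\|u\| .
\end{equation}
By \eqref{lambda}, we have $\cD(g_u-u)\le C\eps^8\|u\|^2$, $\cD(u)\le C\eps^5\|u\|^2$ and $|\cD(u)-\cD_0(u)|\le C\eps^6\|u\|^2$. Hence $\cD_0(u)\le\cD(g_u)+C\eps^6\|u\|^2$. By \eqref{key}, for a suitable constant $C_1$ the quadratic form
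\[
\cS(u)=(1+C_1\eps)\cH(u)-\cD_0(u)+C_1\eps^6\|u\|^2+2\|g_u\one_\cB\|^2
\]
satisfies $\cS(u)\ge\|g_u\one_\cB\|^2\ge0$ on $\cP_{3K}$.

Compute its trace in the basis $e_q$. Lemma \ref{lem:mean}, the bound $|g_{e_q}|\le CN^{-1/2}$ and \eqref{B} give $\E\Tr\cS\le CK\eps^6$. So $\Tr\cS\le\eta^2K\eps^5$ with probability at least $1-C\eta$. On this event $\cS(u)\le\eta\eps^5\|u\|^2$ on a subspace $\cP'\subset\cP_{3K}$ of codimension at most $\lfloor\eta K\rfloor$. For $u\in\cP'$ we obtain, using \eqref{taylor},
\[
\cH(u)\le\cD_0(u)+\eta\eps^5\|u\|^2,\qquad
\sum_j|u(z_j)|^2\ge(1-\eps)\|g_u\one_{\cB^c}\|^2\ge(1-C\eps)\|u\|^2 .
\]
For $0\le j\le3K$, let $U_j\subset\C^N$ be the image of $\cP'\cap\cP_j$ under evaluation at the eigenvalues. Then
\begin{equation}\label{U}
\dim U_j\ge2j+1-\lfloor\eta K\rfloor,\qquad
\cH(f)\le\sigma(j+C\eta K)\sum_i|f_i|^2\quad(f\in U_j).
\end{equation}
The choice $j=m+\lfloor\eta K\rfloor$ gives $\omega_{2m+1}-1\le(1+C\eta)\sigma m$.

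The failure probabilities sum over $K$ to at most $C(m_0/N)^{1/15}$. Outside this event, \eqref{values} holds for all $m\le2m_0$, and \eqref{U} holds for every $K$.

\smallskip\noindent\emph{Eigenvectors.}
Let $m\le m_0$, and choose $K$ with $K\le m\le2K$. Put $x_k=(\omega_k-1)/\sigma$. By \eqref{values}, $x_k=\lfloor k/2\rfloor+O(\eta m)$ for $k\le4m+1$. Let $n=\dim U_m\le2m+1$, and let $t_k\in[0,1]$ be the squared norm of the projection of $v_k$ onto $U_m$. Then $\sum t_k=n$.

Apply \eqref{U} with $j=\min\{m,\lfloor k/2\rfloor+\lfloor\eta K\rfloor\}$. It shows that the $k$-th eigenvalue of $\cH/\sigma$ restricted to $U_m$ is at most $x_k+C\eta m$. Summing over $k\le n$ gives the second inequality in
\[
\sum_{k>n}(x_k-x_n)t_k\le\sum_kx_kt_k-\sum_{k\le n}x_k\le C\eta m^2 .
\]
For $k\ge2(m+\lfloor\sqrt\eta\,m\rfloor+1)$ we have $x_k-x_n\ge\frac12\sqrt\eta\,m$. There are at most $2\sqrt\eta\,m$ other indices $k>2m+1$. Hence $\sum_{k>2m+1}t_k\le C\sqrt\eta\,m$. Since $U_m$ lies in the range of $\Pi^0_m$,
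\[
\Tr\Pi_m\Pi_m^0\ge\sum_{k\le2m+1}t_k\ge2m+1-C\sqrt\eta\,m .
\]
Both projections have rank $2m+1$, so \eqref{vectors} follows.
\end{proof}

\section{Scaling limits: Proof of Theorem \ref{thm:main}}\label{s5}

\subsection{Bracketing}
Until Section \ref{s5-4}, label the eigenvalues by increasing argument in $[0,2\pi)$. For an interval $I\subset[0,2\pi)$, let $A_I$ be the diagonal block of $D+T$ on the indices with $\theta_j\in I$, and let $\cO^I$ be its overlap matrix. The matrix $f(A)$ is a polynomial in $A$, so its diagonal block on $I$ is $f(A_I)$. Dropping off-diagonal blocks lowers the Hilbert--Schmidt norm. Thus, for a partition of $I$ into intervals $I_a$,
\begin{equation}\label{bracket}
\cO^I\ge\bigoplus_a\cO^{I_a}.
\end{equation}
The next lemma bounds the loss in this inequality.

\begin{lem}\label{lem:loss}
For $1\le p<2$ and intervals $J\subset I$,
\[
\E\sum_{\theta_i\in J}\cO_{i,i}^p\le CN|J|,\qquad
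\E\sum_{\theta_i\in J}(\cO_{i,i}-\cO^I_{i,i})^p\le C\int_J\frac{N\,d\theta}{1+N\dist(\theta,\partial I)} .
\]
\end{lem}

\begin{proof}
Put $\phi(d)=\E(1+|X_1|^2/d^2)^p-1\le C(d^{-2}+d^{-2p})$. By Lemma \ref{lem:palm}, for all $z$ and $t\ge0$,
\begin{equation}\label{phi}
\int_{|w-z|\ge t}\phi(|w-z|)\bR^z(w)\le\frac C{1+t}.
\end{equation}
By \eqref{O11}, $\E[\cO_{i,i}^p\mid D]=\prod_{j\ne i}(1+\phi(|z_i-z_j|))$. The same holds for $\cO^I_{i,i}$, with the product restricted to $\theta_j\in I$. Condition on $z_i=z$, expand the products, and use (D1) and (D3). The first product has mean at most $\exp\int\phi\,\bR^z\le C$. The difference of the two products has mean at most $C\int_{\arg w\notin I}\phi\,\bR^z$.

If $|z|\ge R/2$, apply \eqref{phi} with $t=cN\dist(\arg z,\partial I)$. The eigenvalues with $|z|<R/2$ contribute at most $CN|J|e^{-cN^2}$, by \eqref{radial}. It remains to integrate against $\bR_1$ and to use $(x-y)^p\le x^p-y^p$ for $x\ge y\ge0$.
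\end{proof}

\begin{lem}\label{lem:moment}
For $1<p<2$, we have $\E\Tr\cO^p\le CN$.
\end{lem}

\begin{proof}
Fix $p'\in(p,2)$, and let $2^S\le N<2^{S+1}$. For $0\le s\le S$, let $\cO_s$ be the direct sum of the $\cO^I$ over the partition of $[0,2\pi)$ into $2^{S-s}$ equal intervals. Then $\cO_0\le\dots\le\cO_S=\cO$.

An interval $J$ of the finest partition contains a number of eigenvalues whose moments are all bounded, by (D2). Two applications of H\"older's inequality give, for random $a_i\ge0$,
\[
\Bigl\|\sum_{\theta_i\in J}a_i\Bigr\|_{L^p}\le C\Bigl(\E\sum_{\theta_i\in J}a_i^{p'}\Bigr)^{1/p'} .
\]
The matrix $\cO_{s+1}-\cO_s$ has $2^{S-s-1}$ nonnegative diagonal blocks, and it is at most $\cO-\cO_s$. By the last display and Lemma \ref{lem:loss}, the trace of each block has $L^p$ norm at most $C\sum_{d=1}^{2^s}d^{-1/p'}\le C2^{s(1-1/p')}$. Since $\Tr B^p\le(\Tr B)^p$ for $B\ge0$,
\[
\bigl(\E\Tr(\cO_{s+1}-\cO_s)^p\bigr)^{1/p}\le CN^{1/p}\,2^{s(1-1/p-1/p')} .
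\]
In the same way $\E\Tr\cO_0^p\le CN$. As $1/p+1/p'>1$, the triangle inequality for the norm $(\E\Tr|\cdot|^p)^{1/p}$ completes the proof.
\end{proof}

\subsection{Proof of the density of states and its lower edge}
Fix $\ell\ge2$. Divide $[0,2\pi)$ into $M=\lfloor2\pi R/\ell\rfloor$ consecutive equal intervals $I_a$, and let $\nu_N^\ell$ be the empirical spectral distribution of $\bigoplus_a\cO^{I_a}$. By \eqref{bracket}, $\nu_N$ stochastically dominates $\nu_N^\ell$. So Lemma \ref{lem:loss} with $p=1$ gives
\begin{equation}\label{W1}
\E W_1(\nu_N,\nu_N^\ell)=\frac1N\E\Tr\Bigl(\cO-\bigoplus_a\cO^{I_a}\Bigr)\le C\frac{\log\ell}\ell .
\end{equation}

Let $\varphi$ be bounded and continuous, and put $\xi_a=\Tr\varphi(\cO^{I_a})$. These variables have bounded moments of every order, by (D2). Their joint law is invariant under cyclic shifts of $a$, because $D$ has a rotation invariant spectrum and the diagonal blocks of $T$ are independent given $D$.

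Locally uniform convergence of kernels implies convergence of the point processes \cite{ST}. The mean number of points in $I_1$ is $N/M\to\rho\ell/2\pi$, which is the mean for the limiting strip, so no points escape to infinity. By Lemma \ref{lem:kernel}, the points $\zeta_j$ with $\theta_j\in I_1$ therefore converge in law, as a finite configuration, to those that define $\cO^{(\ell)}$. Now $R(e^{\zeta/R}-1)\to\zeta$ locally uniformly, and the overlap matrix is continuous at matrices with simple spectrum. Hence $\xi_1\to\Tr\varphi(\cO^{(\ell)})$ in law.

For $0<t<1$, the second limit in Lemma \ref{lem:kernel} shows in the same way that $\xi_1$ and $\xi_{\lceil tM\rceil}$ are asymptotically independent. Thus
\[
\operatorname{Var}\Bigl(\frac1M\sum_a\xi_a\Bigr)=\int_0^1\operatorname{Cov}(\xi_1,\xi_{\lceil tM\rceil})\,dt\to0,
\]
and $\nu_N^\ell\to\nu_\rho^\ell$ weakly in probability. By Lemma \ref{lem:moment}, the expected tails of $\nu_N^\ell$ are uniformly $O(\omega^{-3/2})$. Since $W_1$ is the $L^1$ distance of the distribution functions, $\E W_1(\nu_N^\ell,\nu_\rho^\ell)\to0$.

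By \eqref{W1}, the measures $\nu_\rho^\ell$ are Cauchy for $W_1$ as $\ell\to\infty$. Their limit $\nu_\rho$ satisfies $W_1(\nu_\rho^\ell,\nu_\rho)\le C\ell^{-1}\log\ell$ and $\E W_1(\nu_N,\nu_\rho)\to0$. It stochastically dominates each $\nu_\rho^\ell$.

For the mean we use Noda's formula \cite[Section 4.1]{Noda}. The measure $\E\sum_i\cO_{i,i}\delta_{|z_i|^2}$ has density
\[
x^\alpha e^{-x}\Bigl(\frac{x-\alpha}x\sum_{k=0}^{N-1}\frac{(N-k)x^k}{\Gamma(k+\alpha+1)}+\frac{\alpha N}{\Gamma(\alpha+1)\,x}\Bigr),\qquad x>0 .
\]
Integration gives
\[
\frac1N\E\Tr\cO=1+\frac1N\sum_{k=1}^{N-1}\frac{k(N-k)}{k+\alpha}\longrightarrow1+\frac{\rho^2}6 .
\]
This proves (i).

For (ii), let $t$ be small with $\nu_\rho(\{1+t\})=0$. Apply Theorem \ref{thm:edge} with $m_0=\lfloor2t/\sigma\rfloor$. For large $N$, with probability at least $1/2$,
\[
\nu_N([1,1+t])=\frac{2t}{N\sigma}\bigl(1+O(t^{1/15})\bigr)+O(N^{-1}).
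\]
The left side converges in probability to $\nu_\rho([1,1+t])$, and $N\sigma\to\rho^2/2$. This gives (ii) for such $t$, and right-continuity gives it for all small $t$. \qed

\subsection{Proof of the upper tail}
By Lemma \ref{lem:moment} and Fatou's lemma, $\int\omega^pd\nu_\rho<\infty$ for $p<2$. For $p=2$, formula \eqref{O11} gives
\[
\int\omega^2d\nu_\rho\ge\int\omega^2d\nu_\rho^\ell\ge\frac{2\pi}{\rho\ell}\,\E\sum_i(\cO^{(\ell)}_{i,i})^2\ge\frac{2\pi}{\rho\ell}\,\E\sum_{i\ne j}|\zeta_i-\zeta_j|^{-4}.
\]
The right side is infinite by the last assertion of Lemma \ref{lem:kernel}.

Fix $0<\gamma<1/4$. Lemma \ref{lem:moment} with $p$ close to $2$ gives $\Prob(\omega_N>N^{1/2+\gamma})\to0$. For the lower bound, let $Z$ count the unordered pairs of eigenvalues at distance at most $\delta=N^{-1/4+\gamma}$. By Lemma \ref{lem:kernel} and rotation invariance, $\E Z\ge cN\delta^4\to\infty$. In $\E Z^2$, disjoint pairs contribute at most $(\E Z)^2$, by (D1). Pairs that share a point contribute at most $C\,\E Z$, by (D1) and Lemma \ref{lem:palm}. So $\Prob(Z=0)\le C/\E Z\to0$.

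If $Z>0$, choose an index $i$ in such a pair, as a function of $D$. By \eqref{O11}, $\cO_{i,i}$ stochastically dominates $|X_1|^2\delta^{-2}$. Since $\omega_N\ge\cO_{i,i}$, we get $\Prob(\omega_N<N^{1/2-3\gamma})\to0$. This proves (iii). \qed

\subsection{Proof of the law for spectral projections}\label{s5-4}
Let $f_j=\one_I(\theta_j)$. The rows of $\cO$ sum to one, so
\[
\|P_I\|_\HS^2-\rank P_I=\cH(f)=-\sum_{\theta_i\in I,\ \theta_j\notin I}\cO_{i,j}.
\]
Put $Z_N=\cH(f)/\log(N|I|)$ and $\beta=\rho^2/2\pi^2$. Let $\psi$ be either $\kappa$ with $\eps$ fixed, or $\psi_0(\theta)=\min\{1,\alpha^{-1}|1-e^{i\theta}|^{-2}\}$. In both cases
\begin{equation}\label{log}
\int_I\int_{I^c}\psi(\theta-\theta')\,d\mu\,d\mu=\frac{N^2}{2\pi^2}\int_0^\pi\min\{t,|I|\}\,\psi(t)\,dt=(\beta+o(1))\log(N|I|).
\end{equation}

\smallskip\noindent\emph{Lower bound.}
Use the cells of Section \ref{s4} with $\eps$ fixed. The vector $f$ has a representative $0\le g\le1$ that equals $\one_I$ outside the cells containing the endpoints of $I$. These cells change $\cD_\cG$ by at most $Ch\int\kappa\,d\mu\le C$. So Proposition \ref{prop:key} gives $(1+C\eps)\cH(f)\ge\cD_\cG(\one_I)-C$. By Lemma \ref{lem:good}, the nonnegative variable $\cD(\one_I)-\cD_\cG(\one_I)$ has mean at most $C\eps^{20}\cD(\one_I)$. Using \eqref{log} and then letting $\eps\to0$, we obtain $\E(\beta-Z_N)_+\to0$.

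\smallskip\noindent\emph{Upper bound.}
Let $d=|z-w|$. If $v$ is closer to $z$ than to $w$, then $|w-v|\ge\max\{d/2,|z-v|\}$. So $(|z-v||w-v|)^{-1}$ is at most $|z-v|^{-2}$ and at most $Cd^{-1/2}|z-v|^{-3/2}$. By symmetry, (D3) and Lemma \ref{lem:palm},
\[
\int\frac{\bR^{z,w}(v)}{|z-v||w-v|}\le\frac C{\sqrt{1+d}} .
\]
Expanding the product in \eqref{O12} as in Lemma \ref{lem:loss}, we find
\[
\E\cH(f)\le\iint_{\arg z\in I,\ \arg w\notin I}\frac{\bR_2(z,w)}{d^2}\Bigl(1+\frac C{\sqrt{1+d}}\Bigr).
\]
Fix $d_0\ge1$. If $d\le d_0$, then $z$ is within $d_0$ of one of the two rays that bound the sector. By \eqref{radial} and Lemma \ref{lem:palm}, this region contributes at most $Cd_0$. If $d>d_0$, use $\bR_2\le\bR_1\otimes\bR_1$ and
\[
d^{-2}\le\min\{1,\,|zw|^{-1}|e^{i\arg z}-e^{i\arg w}|^{-2}\}.
\]
By \eqref{radial}, the average of the right side over $|z|$ and $|w|$ is at most $(1+o(1))\psi_0$. So \eqref{log} gives $\limsup\E Z_N\le(1+Cd_0^{-1/2})\beta$, and hence $\limsup\E Z_N\le\beta$. Finally,
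\[
\E|Z_N-\beta|=\E(Z_N-\beta)+2\E(\beta-Z_N)_+\to0 .
\]
This proves (iv). \qed

\section{Concluding remarks}
At weak non-unitarity, the overlap matrix of IGinUE behaves like a one-dimensional random operator with a non-local kinetic term. It has a density of states, and its low-lying spectrum is that of the half-Laplacian with a coefficient exactly proportional to $\rho^2$.

Several questions remain open. We have no closed formula for $\nu_\rho$, and we have not shown that it has a density. The exponents $1/15$ and $1/30$ are not optimized. The proof of (iii) suggests that the largest eigenvalues come from close pairs of eigenvalues of $A$ and have localized eigenvectors, whereas the lowest eigenvectors are extended. It would be interesting to know which behaviour holds in between. Finally, the elliptic Ginibre unitary ensemble also has a Gaussian Schur form, and one may ask which operator on an interval replaces the half-Laplacian at weak non-Hermiticity.

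\end{document}
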